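# Distributed State Certification over Any Quantum Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed quantum state certification, $m$ nodes each hold one copy of an unknown $d$-dimensional state. A referee must decide from their messages whether it equals a known state or is $\varepsilon$-far from it. Earlier work settled, or nearly settled, how many nodes are needed for noiseless messages of bounded length. We treat every constraint on the messages that leaves the nodes free to encode, including arbitrary noise, loss and local privacy.

With public coins the answer is $\Theta(d^2/(\kappa\varepsilon^2))$, with absolute constants, for an explicit parameter $\kappa$ of the constraint. With private coins it is $d^3/(\nu\varepsilon^2)$ for a second parameter $\nu$, up to a factor $O(\sqrt{\log d})$ that is constant in all our applications. The $\chi^2$ bound used in earlier work is not tight in this generality, and we replace it by an expansion in trace norm.

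Three tight private-coin bounds follow. Over an amplitude damping channel of transmissivity $\eta$, the cost grows only as $1/\sqrt\eta$ until $\eta$ reaches $d^{-2}$. Under local differential privacy, quantum messages save a factor of order $d$ over classical ones. For noiseless bits and qubits, the remaining logarithmic gap closes.

## 1 Introduction

We study the task of checking that a source produces the quantum state it is supposed to.

**Definition 1.1 (State Certification).** Let $\sigma$ be a known state on $\mathbb C^d$. A procedure receiving copies of an unknown state $\rho$ *$\varepsilon$-certifies* $\sigma$ if it accepts with probability at least $2/3$ when $\rho=\sigma$, and rejects with probability at least $2/3$ when $\|\rho-\sigma\|_1\ge\varepsilon$.

A tester holding all the copies needs $\Theta(d/\varepsilon^2)$ of them [OW15, BOW19]. Doosti, Sweke and Wadhwa [DSW26] asked what happens when each copy sits at a separate node, which sends one short message to a referee. Chen [Che26] removed an assumption from their lower bounds and treated messages containing both bits and qubits. The two papers were then combined and strengthened.

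**Theorem 1.1 ([DSW26, Che26, CDSW26]).** *Suppose each node sends $n_c$ bits and $n_q$ qubits without noise, where $1\le n_c+n_q\le\log_2 d$. With public coins, $\Theta\big(d^2/(2^{n_q+n_c/2}\varepsilon^2)\big)$ nodes are necessary and sufficient. With private coins the number is $d^3/(2^{2n_q+n_c}\varepsilon^2)$, up to a factor $O(\sqrt{\log d})$.*

Length is only one limitation on a quantum message. Messages also decohere, lose photons, and may have to keep their sender's data private. Chen's lower-bound argument applies to arbitrary channels, which suggests a broader question.

> *Which property of a quantum channel determines how many nodes are needed to certify a state through it?*

We formalize this in the manner of the classical information constraints of Acharya, Canonne and Tyagi [ACT20].

**Definition 1.2 (Links and Protocols).** A *link* is a set $\mathcal W$ of channels from $\mathbb C^{d\times d}$ to finite-dimensional systems with two closure properties:

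1. If $\Phi\in\mathcal W$ and $\mathcal E$ is a channel on $\mathbb C^{d\times d}$, then $\Phi\circ\mathcal E\in\mathcal W$.
2. Mixtures of members of $\mathcal W$ with a common output space belong to $\mathcal W$.

A *private-coin protocol* consists of $\Phi_1,\dots,\Phi_m\in\mathcal W$ and a joint measurement of $\bigotimes_i\Phi_i(\rho)$. By the second property, a node's own randomness is absorbed into its channel. A *public-coin protocol* is a distribution over private-coin protocols. We write $m_{\rm pub}$ and $m_{\rm priv}$ for the least $m$ with which every $\sigma$ can be $\varepsilon$-certified.

For example, any fixed channel $\mathcal N$ defines the link of all $\mathcal N\circ\mathcal E$, where $\mathcal E$ ranges over all encoders.

### 1.1 Our Results

Put $N=d^2-1$, and fix traceless Hermitian matrices $P_1,\dots,P_N$ with $\operatorname{Tr}P_aP_b=d\,\delta_{ab}$.

**Definition 1.3 (Levels, $\kappa$ and $\nu$).** For a channel $\Phi$, let $\tau=\Phi(I/d)$ and $D_a=\Phi(P_a)/d$. Work in an eigenbasis of $\tau$ on its support, with eigenvalues $\lambda_x$. Put $\ell(x)=\lfloor\log_4(1/\lambda_x)\rfloor$, and call $\ell(x)-\ell(y)$ the *level* of the matrix entry $(x,y)$. For $k\ge0$, define a positive semidefinite $N\times N$ matrix by
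$$G_k(a,b)=\sum_{(x,y)\text{ of level }k}\frac{\overline{(D_a)_{xy}}\,(D_b)_{xy}}{\sqrt{\lambda_x\lambda_y}}.$$
Then set
$$\kappa(\Phi)=\max\Big\{\sum_{k\ge0}\operatorname{Tr}W_kG_k\ :\ 0\preceq W_k\preceq2^{-k}I,\ \ \sum_{k\ge0}\|W_k\|_2^2\le1\Big\},\tag{1}$$
$$\nu(\Phi)=\sum_{k\ge0}\min\{1,d2^{-k}\}\operatorname{Tr}G_k .$$
Let $\kappa(\mathcal W)$ and $\nu(\mathcal W)$ be the suprema over $\Phi\in\mathcal W$.

Thus $G_k$ measures the information carried by coherences between output states whose populations differ by a factor of about $4^k$.

In the following statements, $d\ge2$ and $0<\varepsilon\le\varepsilon_0$. The number $\varepsilon_0$ and all implied constants are absolute. In particular, they do not depend on the link or on its output dimension.

**Theorem 1.2 (Public Coins).** *For every link,*
$$m_{\rm pub}=\Theta\Big(\frac{d^2}{\kappa(\mathcal W)\,\varepsilon^2}\Big).$$

**Theorem 1.3 (Private Coins).** *For every link,*
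$$\Omega\Big(\frac{d^3}{\nu(\mathcal W)\,\varepsilon^2}\Big)\le m_{\rm priv}\le O\Big(\frac{d^3\sqrt{\log d}}{\nu(\mathcal W)\,\varepsilon^2}\Big).$$
*Moreover, if $\Phi\in\mathcal W$ has at most $b$ nonzero matrices $G_k$, then $m_{\rm priv}=O\big(d^3\sqrt b/(\nu(\Phi)\varepsilon^2)\big)$.*

So the private-coin bound is also tight whenever the messages are classical, or mixedness-preserving, or of bounded dimension.

To compare with [Che26], let $G=G_0+\sum_{k\ge1}(G_k+\overline{G_k})$. Up to normalization, this is the matrix of the symmetrized $\chi^2$-divergence used there. Chen's argument gives the two lower bounds with $\|G\|_2$ in place of $\kappa$ and $\operatorname{Tr}G$ in place of $\nu$. Our theorems show that those bounds are optimal when only level zero occurs. Otherwise they can lose an unbounded factor, as amplitude damping shows.

**Corollary 1.4.** *Let $q=2^{n_q}$, $0<\eta\le1$, $\alpha>0$, and*
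$$R=\min\{2^{n_c}q^2,\ dq,\ d^2\},\qquad a_\alpha=(e^\alpha-1)(1-e^{-\alpha}).$$
*The following hold up to absolute constant factors. The first row assumes $n_c+n_q\ge1$, and the next two assume $2\le q\le d$.*

| Link | $\varepsilon^2m_{\rm pub}$ | $\varepsilon^2m_{\rm priv}$ |
|---|---|---|
| $n_c$ bits and $n_q$ qubits | $d^2/\sqrt R$ | $d^3/R$ |
| $q$-level system, erased with probability $1-\eta$ | $d^2/(\eta q)$ | $d^3/(\eta q^2)$ |
| $q$-level system, depolarized with probability $1-\eta$ | $d^2/(\eta^2q)$ | $d^3/(\eta^2q^2)$ |
| Qubit, amplitude damping with transmissivity $\eta$ | $d^2/\eta$ | $d^3/\sqrt\eta+d^2/\eta$ |
| $\alpha$-locally private quantum messages | not evaluated | $d^2/\min\{a_\alpha,d\}$ |

Here $\Phi$ is $\alpha$-locally private if $\Phi(\rho)\preceq e^\alpha\Phi(\rho')$ for all states $\rho,\rho'$ [HRF23].

The first row removes the $\sqrt{\log d}$ from Theorem 1.1 and covers all message lengths. The last two rows show quantum advantages with private coins; the comparison bounds are also proved in Appendix A.

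- **Loss.** A referee who measures each damped qubit separately, with measurements fixed in advance, needs $\Omega(d^3/(\eta\varepsilon^2))$ nodes. A joint measurement replaces $\eta$ by $\sqrt\eta$ as long as $\eta\ge d^{-2}$. For $\eta\le d^{-2}$, shared randomness saves only a constant factor.
- **Privacy.** Classical $\alpha$-private messages require $\Omega(d^3/(\min\{a_\alpha,d\}\varepsilon^2))$ nodes, a factor of order $d$ more than quantum ones.

### 1.2 Our Techniques

#### 1.2.1 Lower Bound Techniques

The earlier lower bounds use a quantum $\chi^2$-divergence that tensorizes [OW25, DSW26, Che26]. Such a divergence can overvalue coherences of high level, because detecting them requires a rare event such as the arrival of a photon. The Bures norm is smaller and also bounds the trace norm, but it does not tensorize.

We avoid tensorization. For a Gaussian perturbation, Wick's formula writes the referee's state as a sum over matchings of the nodes. A random colouring of the nodes turns the contribution of $r$-edge matchings into a tensor product of $r$ single-edge contributions, and the trace norm is multiplicative on that product. It remains to bound single edges. We split their covariance into a part that is small in the two-copy Bures norm and a part that is small in nuclear norm. Program (1) arises as the dual of this splitting.

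#### 1.2.2 Upper Bound Techniques

The referee divides the messages into two halves and measures a correlation between them. Every term of the observable shifts the class $\ell$ by $+k$ in one half and by $-k$ in the other. This pairing is what makes high levels quiet under the null hypothesis, and it gives the $\sqrt\eta$ law.

The main difficulty is the variance under an alternative with large eigenvalues. We control it by writing the levels as Fourier coefficients of a family of unital completely positive maps.

### 1.3 Related Work

Hard instances chosen against the nodes' channels go back to [ACT20], and in the quantum setting to Liu and Acharya [LA24]. From [DSW26, Che26, CDSW26] we take the use of Haar rotations with the Paley–Zygmund inequality, and derandomization by matrix Chernoff bounds. The unital map $\Gamma$ below and its Kadison–Schwarz bound appear in [Che26], which uses a divergence from [TKR+10].

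Our statistic is a relative of the one in [BOW19]. The reduction to $\sigma=I/d$ adapts the splitting arguments of [DK16, Gol20]; a quantum splitting map appears in [CLL24]. Random partitions are a standard decoupling device [dlPG99], and the absolute-value step in Lemma 4.1 is in the spirit of [AY81].

Square-root dependence on loss is familiar from twin-field key distribution [LYDS18], and joint measurements are known to help with weak thermal light [Tsa11]. On the privacy side, [BJS26] studies certification by locally gentle measurements, and [BNL26] proves lower bounds for purity and product testing through highly private channels.

## 2 Preliminaries

We write $\|\cdot\|_p$ for Schatten norms and $|\cdot|$ for the Euclidean norm. The symbol $\lesssim$ hides an absolute constant. Sums over $k$ run over $k\ge0$. Every output of $\Phi$ is supported on the support of $\tau$, so we assume $\tau\succ0$.

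For $\varphi\in\mathbb C^N$, let $P_\varphi=\sum_a\varphi_aP_a$. For $\theta\in\mathbb R^N$, let
$$\rho_\theta=(I+P_\theta)/d,\qquad D_\theta=\Phi(P_\theta)/d .$$
Then $\Phi(\rho_\theta)=\tau+D_\theta$ and $d\operatorname{Tr}\rho_\theta^2=1+|\theta|^2$. Also $\sum_aP_a^2=NI$.

A unitary $U$ acts by $UP_\theta U^\dagger=P_{R_U\theta}$, where $R_U$ is orthogonal. This representation is irreducible over $\mathbb C$. So for Haar-random $U$,
$$\mathbb E\,R_U^\top XR_U=\frac{\operatorname{Tr}X}{N}I .\tag{2}$$

We use two standard inequalities.

- **Kadison's inequality.** If $\Lambda$ is a positive map and $X$ is Hermitian, then $\Lambda(X)^2\preceq\|\Lambda(I)\|_\infty\Lambda(X^2)$. If $\Lambda$ is unital and completely positive, then $\Lambda(X)^\dagger\Lambda(X)\preceq\Lambda(X^\dagger X)$ for all $X$.
- **Matrix Chernoff bound [Tro12].** Let $\widehat X$ be the average of $n$ independent copies of a $p\times p$ matrix $X$ with $0\preceq X\preceq uI$. If $\mathbb EX\preceq tI$, then $\widehat X\preceq2tI$ except with probability at most $pe^{-nt/(8u)}$. If $\mathbb EX=tI$, then $\widehat X\succeq tI/2$ with the same bound on the failure probability.

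The *Bures inner product* of Hermitian matrices at a state $\tau\succ0$ is
$$\langle X,Y\rangle_\tau=\sum_{x,y}\frac{2\,\overline{X_{xy}}Y_{xy}}{\lambda_x+\lambda_y},$$
and its norm is $\|\cdot\|_\tau$. The quantum Fisher information matrix $H$ of $\Phi$ is the real symmetric matrix with $\theta^\top H\theta=\|D_\theta\|_\tau^2$.

**Lemma 2.1.**

1. *For Hermitian $X,T$, we have $|\operatorname{Tr}XT|\le\|X\|_\tau(\operatorname{Tr}\tau T^2)^{1/2}$. In particular, $\|X\|_1\le\|X\|_\tau$.*
2. *Let $\tau=\bigotimes_i\tau_i$. Let $X_S$ be Hermitian on the factors in $S$, with zero partial trace over each of them. Tensoring $X_S$ with $\bigotimes_{i\notin S}\tau_i$ preserves its Bures norm, and the resulting operators for distinct sets $S$ are orthogonal.*

*Proof.* The first claim is Cauchy–Schwarz on the entries, followed by the choice $T=\operatorname{sign}X$.

For the second, $\langle X,Y\rangle_\tau=\operatorname{Tr}LY$, where $L$ solves $X=(\tau L+L\tau)/2$. Tensoring $X_S$ with further states $\tau_i$ replaces $L$ by $L\otimes I$, which preserves the norm. If $S'\not\subseteq S$, tracing out a factor in $S'\setminus S$ shows that the inner product vanishes. ∎

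### 2.1 Levels of a Channel

Let $\Gamma(X)=\tau^{-1/2}\Phi(X/d)\tau^{-1/2}$. This map is unital and completely positive. Let $\Gamma_k(\varphi)$ be $\Gamma(P_\varphi)$ with all entries outside level $k$ set to zero. Then
$$\varphi^\dagger G_k\varphi=\sum_{x,y}\sqrt{\lambda_x\lambda_y}\,|\Gamma_k(\varphi)_{xy}|^2,\qquad 2^{k-1}\le\sqrt{\lambda_y/\lambda_x}\le2^{k+1}\ \text{ on level }k.\tag{3}$$
Let $\Gamma^t$ be $\Gamma$ followed by conjugation with $\operatorname{diag}(e^{it\ell(x)})$. It is again unital and completely positive, and
$$\Gamma_k(\varphi)=\int_0^{2\pi}e^{-ikt}\,\Gamma^t(P_\varphi)\,\frac{dt}{2\pi}.\tag{4}$$

**Lemma 2.2.** *Every channel has the following properties.*

1. $\operatorname{Tr}[\Phi(\rho_\theta)\Gamma_k(\varphi)]=\theta^\top G_k\varphi$.
2. *If $A=\sum_k\Gamma_k(\varphi_k)$, then*
$$\operatorname{Tr}\tau A^\dagger A\le\sum_k2^{k+1}\varphi_k^\dagger G_k\varphi_k,\qquad \operatorname{Tr}\tau AA^\dagger\le\sum_k2^{1-k}\varphi_k^\dagger G_k\varphi_k,\qquad\|A\|_\infty^2\le d\sum_k|\varphi_k|^2 .$$
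3. *$H\preceq G\preceq I$ and $\sum_k2^kG_k\preceq2I$.*
4. *The entries of level $\pm k$ contribute between $2^{-k-1}\theta^\top G_k\theta$ and $2^{3-k}\theta^\top G_k\theta$ to $\theta^\top H\theta$. Consequently $\operatorname{Tr}H\le8\nu$ and $\|H\|_2\le16\kappa$.*
5. *$\kappa\le\|G\|_2$ and $\nu\le\operatorname{Tr}G$, with equality in both if $G=G_0$.*

*Proof.* (1) We have $\operatorname{Tr}\tau\Gamma_k(\varphi)=0$. Indeed, the diagonal of $\Gamma_k(\varphi)$ vanishes for $k>0$, and for $k=0$ the trace equals $\operatorname{Tr}P_\varphi/d=0$. Expanding $\operatorname{Tr}D_\theta\Gamma_k(\varphi)$ in entries gives the claim.

(2) We have $\operatorname{Tr}\tau A^\dagger A=\sum\lambda_y|A_{xy}|^2$ and $\operatorname{Tr}\tau AA^\dagger=\sum\lambda_x|A_{xy}|^2$, so (3) gives the first two bounds. For the third, put $\varphi(t)=\sum_ke^{-ikt}\varphi_k$. By (4),
$$\|A\|_\infty\le\int\|P_{\varphi(t)}\|_\infty\frac{dt}{2\pi}\le\sqrt d\int|\varphi(t)|\frac{dt}{2\pi}.$$
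Now apply Cauchy–Schwarz and Parseval.

(3) By Kadison's inequality,
$$\sum\lambda_y|\Gamma(P_\varphi)_{xy}|^2\le\operatorname{Tr}\tau\Gamma(P_\varphi^\dagger P_\varphi)=|\varphi|^2 .$$
With (3), this gives $\sum2^kG_k\preceq2I$. For real $\varphi$, the inequality $\sqrt{\lambda_x\lambda_y}\le(\lambda_x+\lambda_y)/2$ gives $H\preceq G\preceq I$.

(4) On level $k$, the ratio $2\sqrt{\lambda_x\lambda_y}/(\lambda_x+\lambda_y)$ lies in $[2^{-k-1},2^{2-k}]$. Levels $k$ and $-k$ contribute equally. Hence $H\preceq8\sum_k2^{-k}\operatorname{Re}G_k$, where $\operatorname{Re}$ is the entrywise real part. This bounds the trace. Taking $W_k=2^{-k-1}G_k/\|G_k\|_2$ in (1), for the nonzero $G_k$, gives $\sum2^{-k}\|G_k\|_2\le2\kappa$. This bounds $\|H\|_2$.

(5) By Cauchy–Schwarz and positivity, $\kappa\le(\sum\|G_k\|_2^2)^{1/2}\le\|G\|_2$. If $G=G_0$, take $W_0=G/\|G\|_2$. The claims about $\nu$ are immediate. ∎

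## 3 Lower Bound Approach

We take $\sigma=I/d$. The hard instances are Gaussian versions of those in [LA24].

**Definition 3.1.** Let $V$ be an orthogonal projection on $\mathbb R^N$ of rank at least $N/2$. Put $s=(8000\,\varepsilon/d)^2$. The *$V$-perturbation* is $\rho_\theta$, where $\theta$ is centered Gaussian with covariance $sV$.

**Lemma 3.1.** *If $\varepsilon_0$ is small enough, then $\Pr[\rho_\theta\not\succeq0]\le10^{-4}e^{-d}$ and $\Pr[\|\rho_\theta-I/d\|_1<\varepsilon]\le0.02$.*

*Proof.* For a unit vector $v$, the Gaussian $\langle v|P_\theta|v\rangle$ has variance at most $s\sum_a\langle v|P_a|v\rangle^2=s(d-1)$. A union bound over a $1/4$-net of size $81^d$ gives
$$\Pr[\|P_\theta\|_\infty>t]\le2\cdot81^de^{-t^2/(8sd)}.$$
Taking $t=1$ proves the first claim.

The same bound gives $\|P_\theta\|_\infty\le10d\sqrt s$ with probability at least $0.99$. A $\chi^2$ variable with $r\ge2$ degrees of freedom falls below $r/300$ with probability at most $(e/300)^{r/2}<0.01$. Since $N/2\ge3d^2/8$, we have $|\theta|^2\ge sd^2/800$ with probability at least $0.99$. On both events,
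$$\|P_\theta/d\|_1\ge|\theta|^2/\|P_\theta\|_\infty\ge\varepsilon .\qquad∎$$

Fix channels $\Phi_1,\dots,\Phi_m$, and mark their associated objects with a subscript $i$. Let $K$ be the value of (1) when each $G_k$ is replaced by $V(\sum_iG_{i,k})V$. The next lemma takes the place of the Ingster–Suslina method. It does not require $\rho_\theta$ to be positive.

**Lemma 3.2 (Trace-Norm Expansion).**
$$\Big\|\,\mathbb E\bigotimes_{i=1}^m\Phi_i(\rho_\theta)-\bigotimes_{i=1}^m\tau_i\Big\|_1\le\sum_{r\ge1}(305\,sK)^r .$$

We prove it in Section 4.1. First we remove the matrices $\rho_\theta$ that are not states.

**Corollary 3.3.** *If $sK\le10^{-4}$, then*
$$\Big\|\,\mathbb E\Big[\mathbf 1_{\rho_\theta\succeq0}\bigotimes_i\Phi_i(\rho_\theta)\Big]-\bigotimes_i\tau_i\Big\|_1\le0.05 .$$

*Proof.* The sum in Lemma 3.2 is below $0.04$. By Lemma 2.1,
$$\|\Phi_i(\rho_\theta)\|_1^2\le\|\tau_i+D_{i,\theta}\|_{\tau_i}^2=1+\theta^\top H_i\theta .$$
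Let $H_*=V(\sum_iH_i)V$. The proof of Lemma 2.2(4) gives $\|H_*\|_2\le16K$, and so $\operatorname{Tr}H_*\le16dK$. Therefore
$$\mathbb E\prod_i\|\Phi_i(\rho_\theta)\|_1^2\le\mathbb Ee^{\theta^\top H_*\theta}=\det(I-2sH_*)^{-1/2}\le e^{2s\operatorname{Tr}H_*}\le e^d .$$
By Cauchy–Schwarz and Lemma 3.1, the event $\rho_\theta\not\succeq0$ contributes at most $0.01$ in trace norm. ∎

## 4 General Public-Coin Lower Bound

We first derive the bound from Lemma 3.2, and then prove that lemma.

*Proof of the lower bound in Theorem 1.2.* Take $V=I$. For every value of the public coins, (1) gives $K\le\sum_i\kappa(\Phi_i)\le m\kappa(\mathcal W)$.

Suppose $sm\kappa(\mathcal W)\le10^{-4}$, and let $p(\rho)$ be the acceptance probability. Averaging Corollary 3.3 over the coins gives
$$p(I/d)\le\mathbb E[\mathbf 1_{\rho_\theta\succeq0}\,p(\rho_\theta)]+0.05 .$$
For a correct protocol, the left side is at least $2/3$. By Lemma 3.1, the right side is at most $1/3+0.07$. This is a contradiction, so $m\gtrsim d^2/(\kappa(\mathcal W)\varepsilon^2)$. ∎

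### 4.1 The Proof of Lemma 3.2

If $K=0$, then $D_{i,\theta}=0$ almost surely and there is nothing to prove. Assume $K>0$.

Let $\mathcal H_i$ be the real Hilbert space of traceless Hermitian operators on the $i$-th output, with the Bures inner product at $\tau_i$. The space $\mathcal H=\bigoplus_i\mathcal H_i$ has a second orthogonal decomposition $\bigoplus_k\mathcal H^{(k)}$, according to the entries of level $\pm k$.

Define $\mathsf D:\mathbb R^N\to\mathcal H$ by $\mathsf D\theta=(D_{i,V\theta})_i$, and put $\mathsf C=\mathsf D\mathsf D^\top$. For a symmetric operator $X$ on $\mathcal H$ with level blocks $X^{kl}$, define
$$\|X\|_\sharp^2=\sum_{k,l}4^{\min(k,l)}\|X^{kl}\|_2^2,\qquad\|X\|_\flat^2=\sum_{k,l}4^{-\min(k,l)}\|X^{kl}\|_2^2 .$$
These two norms are dual under the trace pairing.

**Lemma 4.1.** *There are symmetric operators $\mathsf C',\mathsf C''$ on $\mathcal H$ with $\mathsf C=\mathsf C'+\mathsf C''$ and $\|\mathsf C'\|_1+\|\mathsf C''\|_\sharp\le56K$.*

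*Proof.* Let $\mathsf D_k$ be the component of $\mathsf D$ in $\mathcal H^{(k)}$. Put $\mathsf H_k=\mathsf D_k^\top\mathsf D_k$ and $L=8K$. By Lemma 2.2(4),
$$\mathsf H_k\preceq2^{3-k}\operatorname{Re}V\Big(\sum_iG_{i,k}\Big)V .$$
Define $O_k=\min\{I,4^k\mathsf H_k/L\}$ by functional calculus, and set
$$\xi=\frac1L\sum_k\operatorname{Tr}O_k\mathsf H_k=\sum_k\ \sum_{h\in\operatorname{spec}\mathsf H_k}\min\Big\{\frac hL,\frac{4^kh^2}{L^2}\Big\},$$
with eigenvalues counted with multiplicity. Since $\sum4^{-k}\|O_k\|_2^2\le\xi$, the matrices $W_k=2^{-k}O_k/\max\{1,\sqrt\xi\}$ are feasible in (1). Hence $K\ge K\xi/\max\{1,\sqrt\xi\}$, which forces $\xi\le1$.

Let $Q_k$ project onto the eigenspaces of $\mathsf H_k$ with eigenvalue above $4^{-k}L$. Write $\mathsf D=\mathsf D'+\mathsf D''$, with components $\mathsf D_k'=\mathsf D_kQ_k$ and $\mathsf D''_k=\mathsf D_k(I-Q_k)$. Put $\mathsf H_k''=\mathsf H_k(I-Q_k)$ and $x_k=2^k\|\mathsf H_k''\|_2$. From $\xi\le1$ we get
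$$\|\mathsf D'\|_2^2\le L,\qquad\sum_kx_k^2\le L^2 .$$
It follows that
$$\|\mathsf D''\mathsf D''^\top\|_\sharp^2=\sum_{k,l}4^{\min(k,l)}\operatorname{Tr}\mathsf H_k''\mathsf H_l''\le\sum_{k,l}2^{-|k-l|}x_kx_l\le3L^2 .$$

We deal with the cross terms by duality. It suffices to show that $\operatorname{Tr}O\mathsf C\le7L$ for every symmetric $O$ with $\|O\|_\infty\le1$ and $\|O\|_\flat\le1$.

Let $w$ act as $4^{-k}$ on $\mathcal H^{(k)}$. For symmetric $X$ we have $\operatorname{Tr}wX^2\le\|X\|_\flat^2\le2\operatorname{Tr}wX^2$. As $|O|^2=O^2$, this gives $\||O|\|_\flat\le\sqrt2$. Finally, $0\preceq\mathsf C\preceq2\mathsf D'\mathsf D'^\top+2\mathsf D''\mathsf D''^\top$, so
$$\operatorname{Tr}O\mathsf C\le\operatorname{Tr}|O|\mathsf C\le2L+2\sqrt6\,L\le7L.\qquad∎$$

For $i<j$, the node block $X_{ij}$ of an operator $X$ on $\mathcal H$ is an element of $\mathcal H_i\otimes\mathcal H_j$. We regard it as a Hermitian operator on outputs $i$ and $j$. For $A\subseteq[m]$, define an operator on the outputs in $A$ by
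$$T_X(A)=\sum_{i<j\in A}X_{ij}\otimes\bigotimes_{l\in A\setminus\{i,j\}}\tau_l .$$

**Lemma 4.2.** *There are numbers $\beta_i,\chi_{ij}\ge0$ with the following property. Write $\beta(A)=\sum_{i\in A}\beta_i$ and $\chi(A)=\sum_{i<j\in A}\chi_{ij}$. Then for all $A\subseteq[m]$,*
$$\|T_{\mathsf C}(A)\|_1\le\beta(A)+\sqrt{\chi(A)},\qquad\text{and}\qquad\beta([m])+\sqrt{\chi([m])}\le112K .$$

*Proof.* Let $\chi_{ij}=\|\mathsf C''_{ij}\|^2_{\tau_i\otimes\tau_j}$. Lemma 2.1 gives $\|T_{\mathsf C''}(A)\|_1\le\sqrt{\chi(A)}$.

We compare this two-copy Bures norm with the norm of $\mathcal H_i\otimes\mathcal H_j$. Let $\lambda$ and $\lambda'$ be the spectra of $\tau_i$ and $\tau_j$. Consider an entry for which $(x,y)$ has level $\pm k$ and $(x',y')$ has level $\pm l$. The ratio of its weights in the two squared norms is
$$\frac{(\lambda_x+\lambda_y)(\lambda'_{x'}+\lambda'_{y'})}{2(\lambda_x\lambda'_{x'}+\lambda_y\lambda'_{y'})}\le\frac{\lambda_x+\lambda_y}{2\min\{\lambda_x,\lambda_y\}}\le4^{k+1}.$$
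By symmetry it is also at most $4^{l+1}$. Hence $\sqrt{\chi([m])}\le2\|\mathsf C''\|_\sharp$.

Next, write $\mathsf C'=\sum_u\pm uu^\top$, a finite sum with $\sum_u\|u\|^2=\|\mathsf C'\|_1$. Put $\beta_i=\sum_u\|u_i\|_{\tau_i}^2$. For $B\subseteq A$, let
$$u(B)=\sum_{i\in B}u_i\otimes\bigotimes_{l\in B\setminus\{i\}}\tau_l .$$
A uniformly random $B\subseteq A$ separates each pair with probability $1/2$. Therefore
$$T_{uu^\top}(A)=2\,\mathbb E_B\,u(B)\otimes u(A\setminus B).$$
By Lemma 2.1, $\|u(B)\|_1^2\le\sum_{i\in B}\|u_i\|^2_{\tau_i}$. The AM–GM inequality then gives $\|T_{uu^\top}(A)\|_1\le\sum_{i\in A}\|u_i\|^2_{\tau_i}$. Summing over $u$ gives $\|T_{\mathsf C'}(A)\|_1\le\beta(A)$. Since $\beta([m])=\|\mathsf C'\|_1$, Lemma 4.1 completes the proof. ∎

*Proof of Lemma 3.2.* We have $\mathbb E[D_{i,\theta}\otimes D_{j,\theta}]=s\mathsf C_{ij}$. So Wick's formula gives
$$\mathbb E\bigotimes_i(\tau_i+D_{i,\theta})=\bigotimes_i\tau_i+\sum_{r\ge1}s^rM_r .$$
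Here $M_r$ is a sum over all matchings in $[m]$ with $r$ edges. Each term has $\mathsf C_{ij}$ on every edge and $\tau_l$ on every unmatched node.

Colour the nodes independently and uniformly with $r$ colours, giving classes $A_1,\dots,A_r$. For an ordered list of $r$ disjoint edges, the probability that the $g$-th edge lies in $A_g$ for all $g$ is $r^{-2r}$. Therefore
$$M_r=\frac{r^{2r}}{r!}\,\mathbb E\bigotimes_{g=1}^rT_{\mathsf C}(A_g),\qquad\|M_r\|_1\le\frac{r^{2r}}{r!}\,\mathbb E\prod_{g=1}^r\Big(\beta(A_g)+\sqrt{\chi(A_g)}\Big).$$

Expand the product, and consider a term in which $p$ of the colours contribute $\beta$. Expand these $p$ factors over nodes. A given tuple of nodes receives the required colours with probability at most $r^{-p}$.

Conditionally on this event, a given tuple of $r-p$ edges receives the remaining colours with probability $0$ or $r^{-2(r-p)}$. By Jensen's inequality, the product of the square roots has conditional mean at most $(\sqrt{\chi([m])}/r)^{r-p}$.

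The term therefore has mean at most $r^{-r}\beta([m])^p\chi([m])^{(r-p)/2}$. Summing over all terms gives
$$\|M_r\|_1\le\frac{r^r}{r!}(112K)^r\le(305K)^r.\qquad∎$$

## 5 General Private-Coin Lower Bound

Without public coins the channels are fixed, so $V$ may depend on them.

*Proof of the lower bound in Theorem 1.3.* Let $B=\operatorname{Re}\sum_i\sum_{2^k\le d}G_{i,k}$. Let $V$ project onto eigenvectors for the $\lceil N/2\rceil$ smallest eigenvalues of $B$. Each of these eigenvalues is at most $2\operatorname{Tr}B/N$, so $\|VBV\|_2\le2\operatorname{Tr}B/\sqrt N$.

For $X\succeq0$ we have $\|X\|_2\le2\|\operatorname{Re}X\|_2$. So, as in Lemma 2.2(5), the levels with $2^k\le d$ contribute at most $2\|VBV\|_2\le5\operatorname{Tr}B/d$ to $K$. Every other level contributes at most $2^{-k}\sum_i\operatorname{Tr}G_{i,k}$. Hence
$$K\le\frac5d\sum_i\nu(\Phi_i).$$
As in Section 4, a correct protocol must have $sK>10^{-4}$. Therefore
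$$\sum_{i=1}^m\nu(\Phi_i)\gtrsim d^3/\varepsilon^2,\tag{5}$$
which gives the bound. ∎

Inequality (5) holds for any fixed channels that allow certification. It uses no closure property.

## 6 Upper Bound Approach

Both protocols solve a simpler problem. The *$\varepsilon$-norm test* asks, given copies of a state $\rho_\theta$, to distinguish $\theta=0$ from $|\theta|\ge\varepsilon$ with error at most $1/3$.

**Lemma 6.1.** *For every $\sigma$ there is a channel $\mathcal S$ from dimension $d$ to dimension $2d$ with $\mathcal S(\sigma)=I/(2d)$, such that $\|\rho-\sigma\|_1\ge\varepsilon$ implies $\mathcal S(\rho)=\rho_\theta$ with $|\theta|\ge\varepsilon/3$.*

*Proof.* Work in an eigenbasis of $\sigma$. Put $r_x=\max\{1,\lceil d\sigma_{xx}\rceil\}$, so that $r=\sum_xr_x\le2d$. Let $\mathcal S_0$ apply the isometry
$$|x\rangle\mapsto r_x^{-1/2}\sum_{l\le r_x}|x,l\rangle\otimes|l\rangle$$
and discard the last factor. Its output embeds in $\mathbb C^{2d}$, and $\mathcal S_0(\sigma)\preceq I/d$.

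Let $\Delta=\rho-\sigma$. Lemma 2.1, applied at the state $\operatorname{diag}(r_x)/r$, gives
$$\|\mathcal S_0(\Delta)\|_2^2=\sum_{x,y}\frac{|\Delta_{xy}|^2}{\max\{r_x,r_y\}}\ge\sum_{x,y}\frac{|\Delta_{xy}|^2}{r_x+r_y}\ge\frac{\|\Delta\|_1^2}{4d}.$$
Now set
$$\mathcal S(X)=\tfrac12\mathcal S_0(X)+\tfrac12\operatorname{Tr}(X)\big(I/d-\mathcal S_0(\sigma)\big).$$
This is a channel, and $|\theta|^2=2d\|\mathcal S(\Delta)\|_2^2\ge\varepsilon^2/8$. ∎

Given $\Phi\in\mathcal W$, let $\widetilde\Phi$ act on $\mathbb C^d\otimes\mathbb C^2$ by discarding the qubit and then applying $\Phi$. Its matrices $G_k$ are those of $\Phi$ padded with zeros, so $\kappa$ and $\nu$ do not decrease. Every channel $\rho\mapsto\widetilde\Phi(U\mathcal S(\rho)U^\dagger)$ lies in $\mathcal W$.

After renaming, it is therefore enough to solve the $\varepsilon$-norm test, for $d\ge4$ and $\varepsilon\le1$, using the rotations $\Phi(U\cdot U^\dagger)$ of a single channel.

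**The statistic.** Suppose two groups of $n$ nodes use the same list of channels, with outputs $\omega_1,\dots,\omega_n$. Fix operators $F_{i,\alpha}$ on output $i$, where $\alpha$ runs over a finite index set. On one group, let $S_\alpha=\frac1n\sum_iF_{i,\alpha}$. The referee measures
$$T=\frac12\sum_\alpha\big(S_\alpha\otimes S_\alpha^\dagger+S_\alpha^\dagger\otimes S_\alpha\big).\tag{6}$$
Define
$$z_\alpha=\frac1n\sum_i\operatorname{Tr}\omega_iF_{i,\alpha},\qquad A_i=\sum_\alpha\overline{z_\alpha}F_{i,\alpha},\qquad|A|_\omega^2=\tfrac12\operatorname{Tr}\omega(A^\dagger A+AA^\dagger),$$
and define positive semidefinite matrices $Y,Z$ by
$$Y_{\alpha\beta}=\frac1n\sum_i\operatorname{Tr}\omega_iF_{i,\alpha}^\dagger F_{i,\beta},\qquad Z_{\alpha\beta}=\frac1n\sum_i\operatorname{Tr}\omega_iF_{i,\beta}F_{i,\alpha}^\dagger .$$

**Lemma 6.2.** *The outcome has mean $|z|^2$, and*
$$\operatorname{Var}T\le\frac8{n^2}\sum_i|A_i|_{\omega_i}^2+\frac2{n^2}\operatorname{Tr}YZ .$$

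*Proof.* Put $\widetilde S_\alpha=S_\alpha-z_\alpha$, $X=\sum\overline{z_\alpha}\widetilde S_\alpha$ and $Q=\sum\widetilde S_\alpha\otimes\widetilde S_\alpha^\dagger$. Then $T-|z|^2$ is the Hermitian part of $X\otimes I+I\otimes X^\dagger+Q$, and each of these three terms has mean zero.

The seminorm $|\cdot|$ of the joint state is invariant under adjoints, so $\sqrt{\operatorname{Var}T}\le2|X|+|Q|$. Centered operators on different nodes are uncorrelated, which gives $|X|^2\le n^{-2}\sum|A_i|_{\omega_i}^2$.

For the same reason, the matrices $\widetilde Y_{\alpha\beta}=\langle\widetilde S_\alpha^\dagger\widetilde S_\beta\rangle$ and $\widetilde Z_{\alpha\beta}=\langle\widetilde S_\beta\widetilde S_\alpha^\dagger\rangle$ satisfy $0\preceq\widetilde Y\preceq Y/n$ and $0\preceq\widetilde Z\preceq Z/n$. Finally, $|Q|^2=\operatorname{Tr}\widetilde Y\widetilde Z$. ∎

The next lemma bounds the first variance term with no assumption on the eigenvalues of $\rho_\theta$.

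**Lemma 6.3.** *Let $\omega=\Phi(\rho_\theta)$, $A=\sum_k\Gamma_k(\varphi_k)$ and $v=\sum_k2^{k+1}\varphi_k^\dagger G_k\varphi_k$. Then*
$$|A|_\omega^2\le v+\Big(v\cdot\theta^\top H\theta\cdot d\sum_k|\varphi_k|^2\Big)^{1/2}.$$

*Proof.* Let $X=\frac12(A^\dagger A+AA^\dagger)$. Then $\operatorname{Tr}\tau X\le v$ and $X^2\preceq\|A\|_\infty^2X$. Lemma 2.1 gives $\operatorname{Tr}D_\theta X\le\|D_\theta\|_\tau\|A\|_\infty\sqrt v$. Now bound $\|A\|_\infty$ by Lemma 2.2(2). ∎

## 7 General Private-Coin Upper Bound

Fix $\Phi$ with $\nu=\nu(\Phi)>0$. Let $J=\lfloor\log_2d\rfloor$. Group the levels into *bands*: $I_j=\{j\}$ for $j<J$, and $I_J=\{k:k\ge J\}$. Define
$$B_j(\varphi)=\sum_{k\in I_j}2^{j-k}\Gamma_k(\varphi),\qquad G^{(j)}=\sum_{k\in I_j}2^{j-k}G_k,\qquad\gamma_j=\frac{\operatorname{Tr}G^{(j)}}N,\qquad\gamma=\frac\nu N .$$
Then $\gamma/2\le\sum_j\gamma_j\le\gamma$. Lemma 2.2 gives $\gamma_j\le2^{1-j}$, and also
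$$\operatorname{Tr}\tau B_j(\varphi)^\dagger B_j(\varphi)\le2^{j+1}\varphi^\dagger G^{(j)}\varphi,\qquad\operatorname{Tr}\tau B_j(\varphi)B_j(\varphi)^\dagger\le2^{1-j}\varphi^\dagger G^{(j)}\varphi.\tag{7}$$

Let $b\le J+1$ be the number of bands with $\gamma_j>0$. We keep the set $\mathcal J$ of bands with $\gamma_j\ge\gamma/(4b)$, so that $\sum_{j\in\mathcal J}\gamma_j\ge\gamma/4$. For a large absolute constant $C$, set
$$n=\big\lceil Cd\sqrt b/(\gamma\varepsilon^2)\big\rceil .$$
Let $e_a$ be the standard basis of $\mathbb R^N$, and define two $d\times d$ matrices:
$$E_j^+=\Phi^\dagger\Big(\sum_aB_j(e_a)^\dagger B_j(e_a)\Big),\qquad E_j^-=\Phi^\dagger\Big(\sum_aB_j(e_a)B_j(e_a)^\dagger\Big).$$

**Lemma 7.1.** *If $C$ is large enough, there are unitaries $U_1,\dots,U_n$ such that, writing $R_i=R_{U_i}$, the following hold for all $j\in\mathcal J$.*

1. *The matrix $\widehat G^{(j)}=\frac1n\sum_iR_i^\top G^{(j)}R_i$ lies between $\gamma_jI/2$ and $2\gamma_jI$.*
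2. $\frac1n\sum_iR_i^\top HR_i\preceq16\gamma I$.
3. $\frac1n\sum_iU_i^\dagger E_j^\pm U_i\preceq2^{2\pm j}N\gamma_jI$.

We prove the lemma after analyzing the protocol.

> **Algorithm 1 (private coins).**
> 1. In each of two groups, node $i$ sends $\Phi(U_i\rho U_i^\dagger)$.
> 2. The referee measures (6) with $F_{i,(j,a)}=\gamma_j^{-1/2}B_j(R_ie_a)$, for $j\in\mathcal J$ and $a\in[N]$.
> 3. It rejects if and only if the outcome is at least $\gamma\varepsilon^2/32$.

*Proof of the upper bounds in Theorem 1.3.* We begin with the mean. By Lemma 2.2(1), $\overline{z_{(j,\cdot)}}=\gamma_j^{-1/2}\widehat G^{(j)}\theta$. So
$$\mu:=\mathbb ET=\sum_{j\in\mathcal J}|\widehat G^{(j)}\theta|^2/\gamma_j\ \ge\ \gamma|\theta|^2/16 .$$

For the first variance term, $A_i=\sum_jB_j(R_i\psi_j)$, where $\psi_j=\widehat G^{(j)}\theta/\gamma_j$ has norm at most $2|\theta|$. Apply Lemma 6.3 to each node, with $R_i\theta$ in place of $\theta$. The average of the resulting numbers $v$ is
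$$\sum_j2^{j+1}\psi_j^\dagger\widehat G^{(j)}\psi_j\le16d\gamma|\theta|^2,$$
and each node has $\sum_k|\varphi_k|^2\le6b|\theta|^2$. Cauchy–Schwarz over $i$ and Lemma 7.1(2) give
$$\frac1n\sum_i|A_i|^2_{\omega_i}\lesssim d\sqrt b\,\gamma|\theta|^2(1+|\theta|).$$

For the second term, let $\Lambda$ be diagonal with entry $2^{-j/2}$ at $(j,a)$. Regard $Y'=\Lambda Y\Lambda$ and $Z'=\Lambda^{-1}Z\Lambda^{-1}$ as positive linear maps of the input $\rho$.

At $\rho=I/d$, both are block diagonal in $j$, because different bands occupy different matrix entries. By (7) and Lemma 7.1(1), both are then at most $4I$.

The sums defining $E_j^\pm$ are unchanged when $e_a$ is replaced by $R_ie_a$. So Lemma 7.1(3) shows that $\operatorname{Tr}Y'(X)$ and $\operatorname{Tr}Z'(X)$ are at most $4Nb\operatorname{Tr}X$ for $X\succeq0$. Kadison's inequality now gives
$$\|Y'(\rho_\theta)\|_2^2\le4d\operatorname{Tr}Y'(\rho_\theta^2)\le16Nb(1+|\theta|^2),$$
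and likewise for $Z'$. Hence $\operatorname{Tr}YZ=\operatorname{Tr}Y'Z'\le16Nb(1+|\theta|^2)$.

Lemma 6.2 and the choice of $n$ yield
$$\operatorname{Var}T\lesssim\frac{\gamma^2\varepsilon^2|\theta|^2(1+|\theta|)}C+\frac{\gamma^2\varepsilon^4(1+|\theta|^2)}{C^2}.$$
If $\theta=0$, the mean is zero and the variance is $O(\gamma^2\varepsilon^4/C^2)$. If $|\theta|\ge\varepsilon$, the threshold is at most $\mu/2$, and the variance is $O(\mu^2/C)$ because $\varepsilon^2(1+|\theta|)\le2|\theta|^2$. For large $C$, Chebyshev's inequality proves correctness in both cases.

The protocol uses $2n=O(d^3\sqrt b/(\nu\varepsilon^2))$ nodes. Here $b$ is at most $1+\log_2d$, and at most the number of nonzero $G_k$. The reduction in Section 6 gives both upper bounds, the first by choosing $\Phi$ with $\nu(\Phi)\ge\nu(\mathcal W)/2$. ∎

### 7.1 The Proof of Lemma 7.1

Draw the $U_i$ independently from the Haar measure. We apply the matrix Chernoff bound to $O(b)$ sums of dimension at most $d^2$. It suffices to check that $nt/u\gtrsim Cd^{1/4}$ for each of them, since the total failure probability is then below $1$ for large $C$.

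Since $b\le2\sqrt d$, every $j\in\mathcal J$ satisfies
$$n\gamma_j\ge\frac{Cd}{4\sqrt b}\gtrsim Cd^{3/4}.$$
For the first two items, take $u=1$. By (2) and Lemma 2.2(4), we may take $t=\gamma_j$ and $t=8\gamma$ respectively.

For the third, $\mathbb E\,U^\dagger E_j^\pm U=(\operatorname{Tr}E_j^\pm/d)I$. By (7) we may take $t=2^{1\pm j}N\gamma_j$.

To bound the summands, (4) gives $B_j(e_a)=\int f(t')\Gamma^{t'}(P_a)\frac{dt'}{2\pi}$ for a function $f$ with $|f|\le2$. Kadison's inequality gives $\sum_a\Gamma^{t'}(P_a)^2\preceq NI$. Applying the triangle inequality to the block column and the block row with entries $B_j(e_a)$ shows that $\|E_j^\pm\|_\infty\le4N$. Also $\|E_j^\pm\|_\infty\le\operatorname{Tr}E_j^\pm\le dt$.

So we may take $u=\min\{4N,dt\}$. Using $1\ge2^{j-1}\gamma_j$,
$$\frac{nt}u\ge\max\Big\{2^{-j-1}n\gamma_j,\ \frac{2^{j-1}n\gamma_j}d\Big\}\ge\frac{n\gamma_j}{2\sqrt d}\gtrsim Cd^{1/4}.\qquad∎$$

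## 8 General Public-Coin Upper Bound

Fix $\Phi$ with $\kappa=\kappa(\Phi)>0$, and let $(W_k)$ be optimal in (1). Let $f_{k,a}$ be an orthonormal eigenbasis of $G_k$, with eigenvalues $g_{k,a}$. Replacing $W_k$ by its diagonal in this basis preserves feasibility and value. So assume $W_kf_{k,a}=w_{k,a}f_{k,a}$.

For $g_{k,a}>0$, set
$$F_{(k,a)}=\sqrt{w_{k,a}/g_{k,a}}\ \Gamma_k(f_{k,a}).$$
Let $n=\lceil CN/(\kappa\varepsilon^2)\rceil$ for a large absolute constant $C$.

> **Algorithm 2 (public coins).** Repeat the following a constant number of times with fresh nodes, and reject if any round rejects.
> 1. Draw a shared Haar-random $U$. Each of $2n$ nodes sends $\Phi(U\rho U^\dagger)$.
> 2. The referee measures (6), using the operators $F_{(k,a)}$ at every node.
> 3. The round rejects if the outcome is at least $\kappa\varepsilon^2/(4N)$.

**Lemma 8.1.** *There is an absolute constant $p_0>0$ such that, for $d\ge4$, $M\succeq0$, Haar-random $U$ and $\vartheta=R_U\theta$,*
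$$\Pr\Big[\vartheta^\top M\vartheta\ge\frac{|\theta|^2\operatorname{Tr}M}{2N}\Big]\ge p_0 .$$

*Proof.* For a real unit vector $v$, we have $v^\top\vartheta=\operatorname{Tr}(P_vUP_\theta U^\dagger)/d$. The Weingarten formula [CŚ06] writes $\mathbb E(\operatorname{Tr}P_vUP_\theta U^\dagger)^4$ as a sum over pairs of permutations in $S_4$. Each term is a coefficient of size $O(d^{-4})$, times a product of traces of powers of $P_v$ along the cycles of one permutation, times the corresponding product for $P_\theta$.

A fixed point makes such a product vanish. Otherwise the two products are at most $\|P_v\|_2^4=d^2$ and $\|P_\theta\|_2^4=d^2|\theta|^4$. Hence $\mathbb E(v^\top\vartheta)^4\lesssim|\theta|^4/N^2$.

Diagonalizing $\operatorname{Re}M$ and applying Minkowski's inequality gives $\mathbb E(\vartheta^\top M\vartheta)^2\lesssim(|\theta|^2\operatorname{Tr}M/N)^2$. The claim follows from (2) and the Paley–Zygmund inequality. ∎

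*Proof of the upper bound in Theorem 1.2.* Consider one round, and first suppose $\theta=0$. The matrices $Y$ and $Z$ are block diagonal in $k$. By Lemma 2.2(2), their $k$-th blocks are at most $2^{k+1}\operatorname{diag}(w_{k,a})$ and $2^{1-k}\operatorname{diag}(w_{k,a})$. The powers of $2^k$ cancel in the product:
$$\operatorname{Tr}YZ\le4\sum_k\|W_k\|_2^2\le4.\tag{8}$$
So the outcome has mean zero and variance at most $8/n^2$. The round rejects with probability $O(C^{-2})$.

Now suppose $|\theta|\ge\varepsilon$, and put $\vartheta=R_U\theta$ and $\omega=\Phi(\rho_\vartheta)$. Conditionally on $U$, Lemma 2.2(1) gives
$$\mu:=\mathbb ET=\vartheta^\top\Big(\sum_kW_kG_k\Big)\vartheta,\qquad A_i=A:=\sum_k\Gamma_k(W_k\vartheta).$$
Since $W_k\preceq2^{-k}I$, the number $v$ in Lemma 6.3 is at most $2\mu$.

Let $\mu_0=\kappa|\theta|^2/N$. We claim that
$$\mathbb E_U\,\vartheta^\top H\vartheta\le16d\mu_0,\qquad\mathbb E_U\sum_k|W_k\vartheta|^2\le\frac{|\theta|^2}N,\qquad\mathbb E_U\operatorname{Tr}YZ\le8.\tag{9}$$
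The first two bounds follow from (2), using $\operatorname{Tr}H\le d\|H\|_2\le16d\kappa$.

For the third, $\operatorname{Tr}YZ=\operatorname{Tr}(\omega\otimes\omega)O^\dagger O$, where $O=\sum_\alpha F_\alpha\otimes F_\alpha^\dagger$. The state $\mathbb E_U\rho_\vartheta^{\otimes2}$ has eigenvalues $(1\pm\operatorname{Tr}\rho_\theta^2)/(d(d\pm1))$, so it is at most $2I/d^2$. Hence $\mathbb E_U\,\omega\otimes\omega\preceq2\tau\otimes\tau$, and (8) applies.

By Lemma 8.1 and Markov's inequality, the following event has probability at least $p_0/2$: we have $\mu\ge\mu_0/2$, and each of the three random quantities in (9) is at most $6/p_0$ times its stated bound. On this event, Lemma 6.3 gives $|A|_\omega^2\lesssim\mu(1+|\theta|)$. Also $n\mu\ge C|\theta|^2/(2\varepsilon^2)$, so Lemma 6.2 gives
$$\frac{\operatorname{Var}T}{\mu^2}\lesssim\frac{1+|\theta|}{n\mu}+\frac1{(n\mu)^2}\lesssim\frac1C .$$
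The threshold is at most $\mu/2$. So for large $C$, the round rejects with probability at least $p_0/4$.

With $\lceil8/p_0\rceil$ rounds and $C$ large enough, both errors are below $1/3$. The number of nodes is $O(d^2/(\kappa\varepsilon^2))$. Choose $\Phi$ with $\kappa(\Phi)\ge\kappa(\mathcal W)/2$ and apply the reduction in Section 6. ∎

## 9 Conclusion

The cost of certification through a channel is governed by its symmetrized $\chi^2$ matrix, once that matrix is resolved into levels and each level is capped. Two questions remain.

**Private coins with many levels.** Theorem 1.3 leaves a factor $O(\sqrt{\log d})$ when the information is spread over many bands. We do not know whether a simple parameter captures this case up to constants.

**Local privacy with public coins.** Theorem 1.2 reduces this problem to maximizing $\kappa$ over private channels, and we have not solved that extremal problem. For constant $\alpha$, Appendix A and the bound $\kappa\le\sqrt{\operatorname{Tr}G}$ place the answer between $\Omega(d^{3/2}/\varepsilon^2)$ and $O(d^2/\varepsilon^2)$.

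## References

- **[ACT20]** J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inf. Theory* 66, 2020.
- **[Aub09]** G. Aubrun. On almost randomizing channels with a short Kraus decomposition. *Commun. Math. Phys.* 288, 2009.
- **[AY81]** H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. *Commun. Math. Phys.* 81, 1981.
- **[BC94]** S. Braunstein, C. Caves. Statistical distance and the geometry of quantum states. *Phys. Rev. Lett.* 72, 1994.
- **[BJS26]** C. Butucea, J. Johannes, H. Stein. Locally gentle state certification for high dimensional quantum systems. arXiv:2602.04550.
- **[BNL26]** S. Bhalerao, T. Nuradha, F. Leditzky. High quantum local differential privacy breaks entanglement. arXiv:2609.13418.
- **[BOW19]** C. Bădescu, R. O'Donnell, J. Wright. Quantum state certification. *STOC*, 2019.
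- **[CDSW26]** K. Chen, M. Doosti, R. Sweke, C. Wadhwa. Distributed quantum property testing with quantum carrier pigeons. arXiv:2609.08864.
- **[Che26]** K. Chen. Distributed property testing with (quantum) carrier pigeons: Tight bounds on state certification. arXiv:2606.31753.
- **[CLL24]** S. Chen, J. Li, A. Liu. Optimal high-precision shadow estimation. arXiv:2407.13874.
- **[CŚ06]** B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Commun. Math. Phys.* 264, 2006.
- **[DK16]** I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- **[dlPG99]** V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.
- **[DSW26]** M. Doosti, R. Sweke, C. Wadhwa. Distributed quantum property testing with communication constraints. arXiv:2604.05962.
- **[Gol20]** O. Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. In *Computational Complexity and Property Testing*, Springer, 2020.
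- **[HRF23]** C. Hirche, C. Rouzé, D. Stilck França. Quantum differential privacy: An information theory perspective. *IEEE Trans. Inf. Theory* 69, 2023.
- **[LA24]** Y. Liu, J. Acharya. Quantum state testing with restricted measurements. arXiv:2408.17439.
- **[LYDS18]** M. Lucamarini, Z. Yuan, J. Dynes, A. Shields. Overcoming the rate–distance limit of quantum key distribution without quantum repeaters. *Nature* 557, 2018.
- **[OW15]** R. O'Donnell, J. Wright. Quantum spectrum testing. *STOC*, 2015.
- **[OW25]** R. O'Donnell, C. Wadhwa. Instance-optimal quantum state certification with entangled measurements. arXiv:2507.06010.
- **[TKR+10]** K. Temme, M. Kastoryano, M. B. Ruskai, M. Wolf, F. Verstraete. The $\chi^2$-divergence and mixing times of quantum Markov processes. *J. Math. Phys.* 51, 2010.
- **[Tro12]** J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
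- **[Tsa11]** M. Tsang. Quantum nonlocality in weak-thermal-light interferometry. *Phys. Rev. Lett.* 107, 2011.

## Appendix A: Proof of Corollary 1.4

For each link, we bound $\kappa$ and $\nu$ from above over all its channels. We then exhibit a matching channel with at most two nonzero $G_k$. For the protocols in the first four rows, we may embed the input in a space whose dimension is a power of two, at the cost of a constant factor.

We use the identity $G(a,b)=\frac1d\operatorname{Tr}[\Gamma^\dagger\Phi(P_a)P_b]$. It says that $G$ is the matrix of the unital channel $\Gamma^\dagger\Phi$ on traceless operators.

### A.1 Bits and Qubits

We have $G\preceq I$ and $\operatorname{rank}G\le\min\{2^{n_c}q^2,d^2\}$. Also, $\Gamma^\dagger\Phi$ has Kraus operators $L_l$ of rank at most $q$, so
$$1+\operatorname{Tr}G=\sum_l|\operatorname{Tr}L_l|^2\le q\sum_l\|L_l\|_2^2=qd .$$
Thus $\nu\le R$ and $\kappa\le\sqrt R$.

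Conversely, let a node forward as many qubits as it can, measure as many of the others as it can report, and discard the rest. Then $G=G_0$ is a projection of rank $R-1\ge R/2$.

### A.2 Erasure and Depolarizing Noise

Erasure multiplies $G$ by $\eta$, which gives the second row.

For depolarizing noise, forwarding $n_q$ qubits makes $G=G_0$ equal to $\eta^2$ times a projection of rank $q^2-1$. If $\eta>1/2$, the converse follows from A.1.

Suppose $\eta\le1/2$, so that $\tau\succeq I/(2q)$. For an encoder $\mathcal E$, this gives
$$\theta^\top G\theta\le2q\eta^2\|\mathcal E(P_\theta)/d\|_2^2 .$$
Let $\lambda'_x$ be the eigenvalues of $\mathcal E(I/d)$. By Lemma 2.2(3) for $\mathcal E$, the map
$$\Xi:\theta\mapsto\Big((\lambda'_x\lambda'_y)^{-1/4}\,\mathcal E(P_\theta/d)_{xy}\Big)_{x,y}$$
is a contraction. Thus $G\preceq2q\eta^2\,\Xi^\dagger\operatorname{diag}(\sqrt{\lambda'_x\lambda'_y})\,\Xi$. The diagonal matrix has Hilbert–Schmidt norm $1$ and trace at most $q$. Hence $\kappa\le2q\eta^2$ and $\nu\le2q^2\eta^2$.

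### A.3 Amplitude Damping

This channel sends a Bloch vector $r=(r_\perp,r_3)$ to $r'=(\sqrt\eta\,r_\perp,\,1-\eta(1-r_3))$. We show that $\kappa=\Theta(\eta)$ and $\nu=\Theta(\min\{\sqrt\eta,d\eta\})$.

Take any encoder. The channel shrinks the trace norm of traceless Hermitian operators by a factor $\sqrt\eta$, and hence so does $\Gamma^\dagger\Phi$. Applying this to eigenvectors gives $G\preceq\sqrt\eta\,I$.

We next show that $H\preceq\eta I$. If the encoder maps $I/d$ to a pure state, it is constant and $H=0$. Otherwise it maps $I/d$ to a Bloch vector with $|r|<1$. The squared Bures norm of a tangent vector $u$ at $r$ is
$$|u|^2+\frac{(r\cdot u)^2}{1-|r|^2}.$$
After damping, $u'=(\sqrt\eta\,u_\perp,\eta u_3)$, and
$$1-|r'|^2=\eta\big[1-|r|^2+(1-\eta)(1-r_3)^2\big],\qquad r'\cdot u'=\eta\big[r\cdot u+(1-\eta)(1-r_3)u_3\big].$$
By Cauchy–Schwarz,
$$\frac{(r'\cdot u')^2}{1-|r'|^2}\le\eta\Big[\frac{(r\cdot u)^2}{1-|r|^2}+(1-\eta)u_3^2\Big].$$
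Adding $|u'|^2$ shows that damping multiplies the squared Bures norm by at most $\eta$. Lemma 2.2(3) for the encoder then gives $H\preceq\eta I$.

Both $G$ and $H$ have rank at most $3$. By Lemma 2.2(4), $\sum_k2^{-k}\operatorname{Tr}G_k\le2\operatorname{Tr}H\le6\eta$. Therefore $\kappa\le6\eta$ and $\nu\le\min\{3\sqrt\eta,6d\eta\}$.

Conversely, let the encoder forward one qubit. Then $\tau=\operatorname{diag}(1-\eta/2,\eta/2)$. The entry $(1,0)$ has a level $k$ with $2^k\le\sqrt{2/\eta}$, and the Pauli directions $X$ and $Y$ give $\operatorname{Tr}G_k\ge\sqrt{\eta/2}$. This proves the lower bound on $\nu$. Taking $W_k$ to be $2^{-k-1}$ times the projection onto the range of $G_k$ gives $\kappa\ge\eta/4$.

Finally, suppose each output is measured separately with a fixed measurement. The matrix $G$ of the measured channel is a classical Fisher information matrix. It is at most the matrix $H$ of the unmeasured channel [BC94]. So $\nu\le3\eta$, and (5) gives $m=\Omega(d^3/(\eta\varepsilon^2))$.

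### A.4 Local Privacy

A random variable with mean $1$ and values in $[e^{-\alpha},e^\alpha]$ has variance at most $a_\alpha$.

Let $\Phi$ be $\alpha$-locally private and let $\rho_\theta$ be a state. The operator $X=\tau^{-1/2}\Phi(\rho_\theta)\tau^{-1/2}$ has spectrum in $[e^{-\alpha},e^\alpha]$, and $\operatorname{Tr}\tau X=1$. Hence
$$\theta^\top G\theta\le\operatorname{Tr}\tau(X-I)^2\le a_\alpha .$$
Average this over Haar-random pure states, which have $|\theta|^2=d-1$. By (2), $\operatorname{Tr}G\le(d+1)a_\alpha$. As $\operatorname{Tr}G\le d^2$ also holds, $\nu\lesssim d\min\{a_\alpha,d\}$.

For the converse we use Aubrun's theorem [Aub09]. For some absolute integer $C_0$, there are $C_0d$ unitaries $U_l$ such that the uniform average of $U_l\rho U_l^\dagger$ is within $1/(2d)$ of $I/d$ in operator norm, for every state $\rho$. In particular, $\sum_{l\le r}U_l\rho U_l^\dagger\preceq2C_0I$ for every $r\le d$.

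For $p\le1/2$ and $r\le d$, define
$$\Phi(\rho)=\frac pr\sum_{l\le r}U_l\rho U_l^\dagger+(1-p)\frac Id,\qquad u=\frac{e^\alpha-1}{2C_0}.$$
All outputs lie between $(1-p)I/d$ and $(1+4C_0pd/r)(1-p)I/d$. So $\Phi$ is $\alpha$-locally private whenever $2pd/r\le u$. It is unital, so $G=G_0$ and
$$\nu(\Phi)=p^2\Big(\frac1{r^2}\sum_{l,l'}|\operatorname{Tr}U_l^\dagger U_{l'}|^2-1\Big)\ge p^2\Big(\frac{d^2}r-1\Big)\ge\frac{p^2d^2}{2r}.$$
If $u\le1$, take $r=d$ and $p=u/2$. Otherwise take $r=\lceil d/u\rceil$ and $p=1/2$. In both cases,
$$\nu\gtrsim d\min\{u^2,u,d\}\gtrsim d\min\{a_\alpha,d\},$$
which proves the last row.

Now suppose the messages are classical. Let $M_x$ be the measurement operators, and put $\lambda_x=\operatorname{Tr}M_x/d$. Then
$$\operatorname{Tr}G=\sum_x\lambda_x\Big(\frac1d\operatorname{Tr}(M_x/\lambda_x)^2-1\Big).$$
The eigenvalues of $M_x/\lambda_x$ have mean $1$ and lie in $[e^{-\alpha},e^\alpha]$, so $\operatorname{Tr}G\le a_\alpha$. By A.1, also $\operatorname{Tr}G\le d$. Inequality (5) gives $m=\Omega(d^3/(\min\{a_\alpha,d\}\varepsilon^2))$. ∎
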